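# A Min-Max Optimal Multistage Method for Federated Learning with Any Number of Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

How much communication can local steps save when clients hold heterogeneous data? For strongly convex objectives, switching from a local method to a centralized one is known to come within powers of the condition number of the lower bound. That guarantee needs many local steps, and it needs the worst-case heterogeneity ζ to be comparable to the heterogeneity ζ\* at the optimum. We remove both conditions and close the gap. Our multistage method gradually raises a penalty on client disagreement and then switches to accelerated minibatch SGD. It needs no knowledge of the heterogeneity, the noise or the initial error. A new lower bound shows that its round complexity is optimal among distributed zero-respecting algorithms, up to a universal constant. This holds for every number of local steps, every number of clients $N\ge2$, and all levels of noise and heterogeneity. The optimal rate contains products of ζ with ζ\*, with the noise, and with the error of local optimization, and each product is unavoidable.

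## 1 Introduction

In federated learning, $N$ clients cooperate to solve

$$\min_x\Big[F(x)=\frac1N\sum_{i=1}^NF_i(x)\Big].$$

They communicate $R$ times. Between communications, each client computes $K$ stochastic gradients of its own loss, with variance at most $\sigma^2$. The losses are $\mu$-strongly convex and $\beta$-smooth, and $\kappa=\beta/\mu$. Heterogeneity is measured either everywhere or at the minimizer $x^*$:

$$\sup_x\frac1N\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2,\qquad \frac1N\sum_i\|\nabla F_i(x^*)\|^2\le\zeta_*^2. \tag{1}$$

Our starting point is the paper *Reducing the Communication Cost of Federated Learning through Multistage Optimization*, cited below as [MS]. It runs FedAvg and then accelerated minibatch SGD (ASG). For sufficiently large $K$, its main theorem bounds the error by

$$\tilde O\Big(\frac{\kappa\zeta^2}{\mu R^2}e^{-R/(2\sqrt\kappa)}+\frac{\sigma^2}{\mu NKR}+\frac{\kappa\sigma^2}{\mu NKR^3}\Big). \tag{2}$$

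Here $R$ counts the rounds of both stages, which accounts for the 2 in the exponent. The later version, FedChain (Hou et al., 2022), obtains the prefactor $\zeta^2/\mu$, again for large $K$.

Three questions remain. What is the best rate when $K$ is limited? How does it depend on $\zeta$ and $\zeta_*$ when they differ? Can one algorithm attain it without knowing $\zeta$, $\zeta_*$, $\sigma$ or the initial gap $\Delta$?

**This Work.** We answer all three. For a constant $a>0$, define

$$D_a=\sqrt{\frac\Delta\mu}\,e^{-aKR/\sqrt\kappa}+\frac{\zeta_*}{\mu R}+\frac{\sigma}{\mu\sqrt{KR}},\qquad \psi(t)=\min\{\beta t^2,\zeta t\},$$

$$M_a=\min\big\{\Delta,\ \mu D_a^2+\psi(D_a/R)\big\}. \tag{3}$$

Up to universal constants, including those in the exponents, the min-max error is

$$\min\Big\{\Delta,\ M_a\,e^{-aR/\sqrt\kappa}+\frac{\sigma^2}{\mu NKR}\Big\}.$$

The quantity $D_a$ is the accuracy to which local steps can locate $x^*$. It does not involve $\zeta$. The clients can also be made to agree to within $D_a/R$, and $\psi(D_a/R)$ is the cost of averaging their models.

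**Contributions.** Theorem 1 gives an algorithm that attains this rate from $\mu$ and $\beta$ alone, outside the trivial regime $\sigma^2/(\mu NKR)>\Delta$. For large $K$ it improves the first term of (2) by a factor of order $\kappa\zeta/\zeta_*$ or more, and it removes the third term. Theorem 2 is the matching lower bound, with no loss in $\kappa$ or $\log N$. Together they show that heterogeneity does not simply add a term to the homogeneous rate. It also amplifies the errors due to noise and limited local computation, even when all clients share a minimizer.

## 2 Model and Related Work

An *instance* consists of $\mu$-strongly convex, $\beta$-smooth functions $F_i$, in any finite dimension, together with gradient oracles. The functions satisfy (1) and $F(0)-F^*\le\Delta$, where $F^*=F(x^*)$ and $\Delta>0$. The oracle of client $i$ returns $g_i(x;\xi)$, with an independent seed $\xi$ for each query, and

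$$\mathbb E g_i(x;\xi)=\nabla F_i(x),\qquad \mathbb E\|g_i(x;\xi)-\nabla F_i(x)\|^2\le\sigma^2 .$$

We may assume $\zeta_*\le\zeta$, and we allow $\zeta=\infty$. Algorithms start at $0$, and all clients take part in each round.

An algorithm is *distributed zero-respecting* if each query is supported on coordinates that the querying client has seen. A client has seen a coordinate if it was nonzero in one of that client's earlier oracle answers, or in any answer from an earlier round. The output may use any coordinate that was nonzero in some answer. This is the class covered by the lower bound that [MS] aims to match (Woodworth et al., 2020). It contains FedAvg, SCAFFOLD, ASG and our method.

The letters $c,C$ denote positive universal constants. The symbols $\lesssim,\gtrsim$ hide only such constants.

### 2.1 Related Work

**Table 1.** Coefficient of $e^{-\Theta(R/\sqrt\kappa)}$ in each bound. Additive noise terms, and logarithms in earlier bounds, are omitted.

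| Method or bound | Coefficient | Local steps |
|---|---|---|
| Accelerated minibatch SGD (Woodworth et al., 2020) | $\Delta$ | any $K$ |
| FedAvg → ASG [MS] | $\min\{\Delta,\kappa\zeta^2/(\mu R^2)\}$ | large $K$ |
| FedChain (Hou et al., 2022) | $\min\{\Delta,\zeta^2/\mu\}$ | large $K$ |
| Lower bound (Woodworth et al., 2020) | $\min\{\Delta/\sqrt\kappa,\zeta_*^2/(\kappa^2\mu)\}$ | any $K$ |
| Lower bound for a smaller algorithm class (Hou et al., 2022) | $\min\{\Delta,\zeta^2/(\kappa^{5/2}\mu)\}$ | any $K$ |
| **Theorems 1 and 2** | $M_{\Theta(1)}$ | any $K$ |

**Local methods.** FedSplit (Pathak & Wainwright, 2020) and ProxSkip (Mishchenko et al., 2022) use $O(\sqrt\kappa\log(1/\epsilon))$ rounds without any similarity assumption. With accurate local solves, dual acceleration reaches squared distance $O(1/R^2)$ without smoothness (Uribe et al., 2018; Park & Xu, 2023). This is the precedent for the middle term of $D_a$.

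**Lower bounds.** Arjevani & Shamir (2015) split a chain function between two groups of clients. They also sketch a $\zeta/\sqrt{\mu\epsilon}$ round lower bound for similar nonsmooth losses. Woodworth et al. (2021) treat homogeneous convex problems by randomly masking a gradient coordinate, a device of Arjevani et al. (2023), and lose logarithmic factors in $N$. Patel et al. (2024) show that a shared minimizer does not help without strong convexity. Our constructions build on all three ideas. Recent work also studies Local SGD under second-order heterogeneity (Patel et al., 2026) and min-max rates under interpolation (Novoselov et al., 2026). Those assumptions differ from ours.

**Multistage and sliding methods.** The local-then-centralized design is from [MS]. Hou et al. (2022) add a comparison with the initial point, using function values; ours uses only gradients. Increasing consensus penalties appear in Li et al. (2020). Our inner loop is a stochastic variant of accelerated gradient sliding (Lan & Ouyang, 2022), and sliding was used to save communication by Lan et al. (2020). The final stage is the multistage ASG method, M-ASG, of Aybat et al. (2019).

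## 3 Multistage Federated Minimization with a Growing Penalty

Each client keeps its own model. Write $X=(x_1,\dots,x_N)$, with inner product $\langle X,Y\rangle=\frac1N\sum_i\langle x_i,y_i\rangle$, and set

$$f(X)=\frac1N\sum_iF_i(x_i),\qquad \bar x=\frac1N\sum_ix_i,\qquad PX=(x_i-\bar x)_i .$$

The map $P$ is an orthogonal projection. The function $f$ is $\mu$-strongly convex and $\beta$-smooth, with $\nabla f(X)=(\nabla F_i(x_i))_i$. One query per client gives a stochastic gradient of $f$ with variance at most $\sigma^2$.

### 3.1 One stage

A stage of $S$ rounds approximately minimizes $f(X)+\frac p2\|PX\|^2$. It accelerates $f$ on the time scale of local steps, and the penalty on the time scale of rounds.

> **Stage**$(X_0,S)$
>
> Set $T=KS$, $H=\mu T^2/64$, $p=\mu S^2/128$, $A_t=t(t+1)/2$ and $Z_0=V_0=X_0$.
>
> For $s=1,\dots,S$:
>
> 1. Let $I_s=\{(s-1)K+1,\dots,sK\}$, $B_s=\sum_{t\in I_s}t$, and
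> $$W_s=(A_{(s-1)K}X_{(s-1)K}+B_sV_{s-1})/A_{sK}.$$
> 2. For $t\in I_s$, draw a stochastic gradient $G_t$ of $f$ at $Y_t=(A_{t-1}X_{t-1}+tZ_{t-1})/A_t$, and set
> $$Z_t=\arg\min_Z\Big\{t\langle G_t+pPW_s,Z\rangle+\frac H2\|Z-Z_{t-1}\|^2+\frac{tH}{2B_s}\|Z-V_{s-1}\|^2\Big\},$$
> $$X_t=(A_{t-1}X_{t-1}+tZ_t)/A_t .$$
> 3. Set $V_s=\sum_{t\in I_s}tZ_t/B_s$.
>
> Return $X_T$.

The update of $Z_t$ is an explicit linear formula on each client. Only $PW_s$ needs communication. Since $W_s$ is known at the end of the preceding round, each client sends one vector per round.

### 3.2 The multistage algorithm

M-ASG is specified in App. A.

> **Algorithm 1.** Input: $\mu,\beta,K$ and $R\ge8$.
>
> Let $R'=\lfloor R/8\rfloor$, $n=KR'$ and $S_0=\lceil16\sqrt\kappa/K\rceil$. If $n<32\sqrt\kappa$, set $y=0$ and go to step 4.
>
> 1. **Warm up.** Start from $X=0$. If $S_0\ge2$, run $\lfloor R'/S_0\rfloor$ consecutive stages of length $S_0$. If $S_0=1$, each client instead runs M-ASG on its own loss with $n$ queries.
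> 2. **Raise the penalty.** Continue with stages of lengths $S_0,2S_0,4S_0,\dots$, as many as fit in $R'$ rounds. Let $\bar x$ be the average of the resulting models.
> 3. **Compare.** Each client $i$ draws a stochastic gradient $g_{i,k}$ at $(k/n)\bar x$ for $k=1,\dots,n$. Set $y=\bar x$ if $\sum_{i,k}\langle g_{i,k},\bar x\rangle<0$, and $y=0$ otherwise.
> 4. **Centralize.** Run M-ASG on $F$ from $y$ for $R-3R'$ rounds, averaging $NK$ gradients per round. Return its output $\hat x$.

**Intuition.** A penalty of order $\mu S^2$ is the largest that an accelerated method can handle in $S$ rounds. It displaces the minimizer by about $\zeta_*/(\mu S)$. It also forces the clients' disagreement to be $S$ times smaller than the bound on their distance to $x^*$. Neither fact involves $\zeta$, so one schedule serves all heterogeneity levels.

**Theorem 1.** *For all $N,K\ge1$ and $R\ge8$, on every instance, Algorithm 1 satisfies*

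$$\mathbb EF(\hat x)-F^*\lesssim M_c\,e^{-R/(2\sqrt\kappa)}+\frac{\sigma^2}{\mu NKR}.$$

(Proof in App. B.) To compare with (2), take $K$ large enough that $D_c\lesssim\zeta_*/(\mu R)$. Then

$$M_c\lesssim\frac{\zeta_*^2}{\mu R^2}+\min\Big\{\frac{\kappa\zeta_*^2}{\mu R^4},\frac{\zeta\zeta_*}{\mu R^2}\Big\}\le\frac{2\zeta\zeta_*}{\mu R^2}.$$

Up to constants, this improves the prefactor of [MS] by $\kappa\zeta/\zeta_*$ and that of FedChain by $R^2\zeta/\zeta_*$.

The theorem also settles the two problems in the conclusion of [MS]. The middle expression is at most $2\kappa\zeta_*^2/(\mu R^2)$, so $\zeta_*$ can replace $\zeta$ in (2). Moreover, not knowing the parameters no longer costs an extra $\kappa\Delta e^{-R}$ term.

## 4 A Matching Lower Bound

**Theorem 2.** *Let $\kappa\ge2$, $N\ge2$ and $K,R\ge1$. For all $\Delta$, $\sigma$ and $\zeta_*\le\zeta$, and every distributed zero-respecting algorithm, there is an instance on which*

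$$\mathbb EF(\hat x)-F^*\gtrsim\min\Big\{\Delta,\ M_{14}\,e^{-14R/\sqrt\kappa}+\frac{\sigma^2}{\mu NKR}\Big\}.$$

(Proof in App. C.) The proof first hides part of the minimizer, using limited local steps, heterogeneity or noise. It then couples many copies of that instance by a heterogeneous penalty that vanishes at the optimum. The coupling changes neither $\zeta_*$ nor $\sigma$, but it turns a hidden distance $h$ into an error of order $\psi(h/R)$.

**Corollary 3.** *Let $\kappa,N\ge2$ and $\epsilon\le c\Delta$. Suppose some distributed zero-respecting algorithm, possibly tuned to all parameters, guarantees expected error $\epsilon$ in $R$ rounds. Then Algorithm 1, with the same $K$, guarantees it in $CR$ rounds.*

(Proof in App. D.) Two special cases of (3) show what is missed by taking $K$ large.

**Heterogeneity amplifies noise.** Let $\zeta_*=0$ and $8\le R\le\sqrt\kappa$. Suppose that the noise term dominates $D_c$ and that the cap $\Delta$ is inactive. For every $N\ge2$, the min-max error has order

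$$\frac{\sigma^2}{\mu KR}+\min\Big\{\frac{\kappa\sigma^2}{\mu KR^3},\ \frac{\zeta\sigma}{\mu K^{1/2}R^{3/2}}\Big\}.$$

The second term exceeds the homogeneous rate by a factor of up to $\kappa/R^2$.

**Heterogeneity limits the speedup from local steps.** Let $\sigma=\zeta_*=0$, and ask for error a small constant fraction of $\Delta$. If $\zeta=0$, the optimal number of rounds has order $\lceil\sqrt\kappa/K\rceil$. If $\zeta^2\ge\beta\Delta$, then $M_a$ has order $\Delta\min\{1,(1+\kappa/R^2)e^{-2aKR/\sqrt\kappa}\}$, and the optimal number has order $\lceil\sqrt\kappa\log(eK)/K\rceil$.

## 5 Conclusion

One multistage schedule is round-optimal for strongly convex federated learning at all levels of local computation, noise and first-order heterogeneity. The result is theoretical, and the constants are not optimized. The algorithm assumes full participation and clients that keep state. The lower bound covers zero-respecting algorithms. As in Woodworth et al. (2021), it uses general unbiased oracles, which need not be gradients of smooth sample losses.

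## References

- [MS] Anonymous. Reducing the communication cost of federated learning through multistage optimization. Conference submission.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- N. S. Aybat, A. Fallah, M. Gürbüzbalaban, A. Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. *NeurIPS*, 2019.
- C. Hou, K. Thekumparampil, G. Fanti, S. Oh. FedChain: Chained algorithms for near-optimal communication cost in federated learning. *ICLR*, 2022.
- G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.*, 2020.
- G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Comput. Optim. Appl.*, 2022.
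- H. Li, C. Fang, W. Yin, Z. Lin. Decentralized accelerated gradient methods with increasing penalty parameters. *IEEE Trans. Signal Process.*, 2020.
- K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.
- K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.
- J. Park, J. Xu. DualFL: A duality-based federated learning algorithm with communication acceleration in the general convex regime. arXiv:2305.10294, 2023.
- K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.
- K. K. Patel et al. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
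- R. Pathak, M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.
- C. Uribe, S. Lee, A. Gasnikov, A. Nedić. A dual approach for optimal algorithms in distributed optimization over networks. arXiv:1809.00710, 2018.
- B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.
- B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

## A Technicalities

Let $\phi$ be $\mu$-strongly convex and $\beta$-smooth, with minimum $\phi^*$ and an unbiased gradient oracle of variance at most $v^2$. ASG is Nesterov's method with stepsize $\eta\le1/\beta$ and momentum $(1-\sqrt{\eta\mu})/(1+\sqrt{\eta\mu})$, started at rest. Unrolling Eq. 13 of Aybat et al. (2019) gives

$$\mathbb E\phi(y_k)-\phi^*\le2e^{-k\sqrt{\eta\mu}}(\phi(y_0)-\phi^*)+v^2\sqrt{\eta/\mu}. \tag{4}$$

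Given $n$ queries, our version of M-ASG first takes $\lceil4n/5\rceil$ steps with $\eta=1/\beta$. For $j=1,2,\dots$, it then restarts with $\eta=4^{-j}/\beta$ for $\lceil3\cdot2^j\sqrt\kappa\rceil$ steps. It stops when the next restart does not fit in the budget.

**Lemma 1** (after Aybat et al., 2019). *For every $n\ge1$, the expected gap of the output is at most*
$$2e^{-4n/(5\sqrt\kappa)}(\phi(y_0)-\phi^*)+Cv^2/(\mu n).$$

*Proof.* Call the first term $b$, and let $e_j$ be the expected gap after restart $j$. By (4),
$$e_0\le b+v^2/\sqrt{\mu\beta},\qquad e_j\le e_{j-1}/4+2^{-j}v^2/\sqrt{\mu\beta}.$$
Hence $e_j\le b+2^{1-j}v^2/\sqrt{\mu\beta}$. If $J$ is the last index, then restart $J+1$ does not fit, so $n\lesssim2^J\sqrt\kappa$. ∎

We also use the basic inequality of accelerated methods. Let $\phi$ be convex and $L$-smooth, and let $A\ge0$ and $a>0$. Put $y=\frac{Ax+az}{A+a}$ and $x^+=\frac{Ax+az^+}{A+a}$. For every $u$,

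$$(A+a)[\phi(x^+)-\phi(u)]-A[\phi(x)-\phi(u)]\le a\langle\nabla\phi(y),z^+-u\rangle+\frac{La^2}{2(A+a)}\|z^+-z\|^2. \tag{5}$$

To see this, bound $\phi(x^+)$ above by smoothness at $y$, and bound $\phi(x)$ and $\phi(u)$ below by the tangent at $y$.

Finally, $\psi$ is nondecreasing, and $\lambda^2\psi(t)\le\psi(\lambda t)\le\lambda\psi(t)$ for $0\le\lambda\le1$.

## B Proof of Theorem 1

Let $X^*=(x^*,\dots,x^*)$ and $\Lambda=\nabla f(X^*)$. Then $P\Lambda=\Lambda$ and $\|\Lambda\|\le\zeta_*$. The Bregman divergence of $f$ from $X^*$ is

$$\mathcal B(X)=f(X)-F^*-\langle\Lambda,PX\rangle\ge\frac\mu2\|X-X^*\|^2.$$

Define
$$\nu(S)=\frac{128\sigma^2}{\mu^2KS}+\frac{256\zeta_*^2}{\mu^2S^2}.$$

**Lemma 2 (one stage).** *If $KS\ge16\sqrt\kappa$, then*

$$\mathbb E\Big[\mathcal B(X_T)+\frac p4\|PX_T\|^2\Big]\le\frac\mu2\Big(\frac1{16}\mathbb E\|X_0-X^*\|^2+\nu(S)\Big).$$

*In particular, $\mathbb E\|X_T-X^*\|^2\le\frac1{16}\mathbb E\|X_0-X^*\|^2+\nu(S)$.*

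*Proof.* Let $q(X)=\frac p2\|PX\|^2$ and $\Phi=f+q$, so that $\Phi(X^*)=F^*$.

Apply (5) to $f$ at each local step, with $a=t$ and $u=X^*$. The coefficient of the square is $\beta t^2/(2A_t)\le\beta\le H/4$.

Since $A_{sK}X_{sK}=A_{(s-1)K}X_{(s-1)K}+B_sV_s$, we may also apply (5) to $q$ once per round, with $a=B_s$ and $y=W_s$. As $B_s\le sK^2$, the coefficient of the square is at most $pK^2=H/2$. Summing both families of inequalities gives

$$\begin{aligned}A_T(\Phi(X_T)-F^*)\le{}&\sum_s\sum_{t\in I_s}t\langle\nabla f(Y_t)+pPW_s,Z_t-X^*\rangle\\&+\frac H4\sum_t\|Z_t-Z_{t-1}\|^2+\frac H2\sum_s\|V_s-V_{s-1}\|^2.\end{aligned} \tag{6}$$

Write $E(U,U')=\|U-X^*\|^2-\|U'-X^*\|^2-\|U'-U\|^2$. The optimality condition for $Z_t$ gives

$$t\langle G_t+pPW_s,Z_t-X^*\rangle=\frac H2E(Z_{t-1},Z_t)+\frac{tH}{2B_s}E(V_{s-1},Z_t).$$

The function $E$ is concave in its second argument. So the last terms, summed over $t\in I_s$, are at most $\frac H2E(V_{s-1},V_s)$. Put $\varepsilon_t=G_t-\nabla f(Y_t)$. Substituting in (6) and telescoping,

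$$A_T(\Phi(X_T)-F^*)\le H\|X_0-X^*\|^2+\sum_t\Big(-t\langle\varepsilon_t,Z_t-X^*\rangle-\frac H4\|Z_t-Z_{t-1}\|^2\Big).$$

Each summand is at most $-t\langle\varepsilon_t,Z_{t-1}-X^*\rangle+t^2\|\varepsilon_t\|^2/H$, and this inner product has mean zero. Using $A_T\ge T^2/2$ and $\sum_tt^2\le TA_T$, we obtain

$$\mathbb E\Phi(X_T)-F^*\le\frac\mu{32}\mathbb E\|X_0-X^*\|^2+\frac{64\sigma^2}{\mu KS}.$$

Finally, $\zeta_*\|PX\|\le\frac p4\|PX\|^2+\zeta_*^2/p$ implies $\mathcal B(X)+\frac p4\|PX\|^2\le\Phi(X)-F^*+\zeta_*^2/p$. ∎

**Lemma 3 (averaging).** *Every $X$ satisfies $F(\bar x)-F^*\le2\mathcal B(X)+2\psi(\|PX\|)$.*

*Proof.* Let $\bar X=X-PX$, $r=\|PX\|$ and $\delta=F(\bar x)-F^*=\mathcal B(\bar X)$. Convexity of $f$ at $\bar X$ gives

$$\delta\le\mathcal B(X)+\langle P(\Lambda-\nabla f(\bar X)),PX\rangle .$$

By (1), the first vector in the inner product has norm at most $\zeta_*+\zeta\le2\zeta$. Thus $\delta\le\mathcal B(X)+2\zeta r$.

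By smoothness and convexity, that norm is also at most $\sqrt{2\beta\mathcal B(\bar X)}=\sqrt{2\beta\delta}$. Thus $\delta\le\mathcal B(X)+\delta/2+\beta r^2$. The two bounds give the claim. ∎

**Lemma 4 (comparison).** *If $n\ge32\sqrt\kappa$, then, conditionally on $\bar x$, step 3 satisfies*
$$\mathbb EF(y)-F^*\le2\min\{F(0)-F^*,\,F(\bar x)-F^*\}+\frac{128\sigma^2}{\mu Nn}.$$

*Proof.* Let $e_-\le e_+$ be the two gaps. The claim is immediate if $e_+\le2e_-$, so assume $e_+>2e_-$. Strong convexity gives $\|\bar x\|^2\le8e_+/\mu$. Smoothness gives $\|\nabla F\|\le\sqrt{2\beta e_+}$ at both $0$ and $\bar x$.

Let $\phi(t)=F(t\bar x)$ and $\hat\delta=\frac1{Nn}\sum_{i,k}\langle g_{i,k},\bar x\rangle$. The mean of $\hat\delta$ is a Riemann sum of the monotone function $\phi'$. Hence

$$|\mathbb E\hat\delta-(\phi(1)-\phi(0))|\le\frac{\phi'(1)-\phi'(0)}n\le\frac{8\sqrt\kappa\,e_+}{n}\le\frac{e_+}4 .$$

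The variance of $\hat\delta$ is at most $8\sigma^2e_+/(\mu Nn)$. Since $|\phi(1)-\phi(0)|>e_+/2$, choosing the worse point requires $|\hat\delta-\mathbb E\hat\delta|\ge e_+/4$. By Chebyshev's inequality, this has probability at most $128\sigma^2/(\mu Nne_+)$. The wrong choice has gap $e_+$, which proves the bound. ∎

*Proof of Theorem 1.* Each of steps 1–3 uses at most $R'$ rounds, and $R\le15R'$. We first show that

$$\mathbb EF(y)-F^*\lesssim M_c+\frac{\sigma^2}{\mu NKR}. \tag{7}$$

If $n<32\sqrt\kappa$, then $KR\lesssim\sqrt\kappa$. In that case $M_c\gtrsim\Delta$, and $y=0$ satisfies (7). Assume now that $n\ge32\sqrt\kappa$, which implies $S_0\le R'$.

*Warm-up.* We claim that the output of step 1 satisfies

$$\mathbb E\|X-X^*\|^2\le b+C\nu(S_0),\qquad b=C\frac\Delta\mu e^{-2cKR/\sqrt\kappa}. \tag{8}$$

If $S_0\ge2$, then $S_0\le32\sqrt\kappa/K$, so there are at least $KR'/(64\sqrt\kappa)$ stages. Iterating Lemma 2 from $\|X^*\|^2\le2\Delta/\mu$ gives (8).

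If $S_0=1$, let $X^\circ$ minimize $f$. Strong convexity gives $\|X^\circ-X^*\|\le\zeta_*/\mu$ and $f(0)-f(X^\circ)\le\Delta+\zeta_*^2/(2\mu)$. Apply Lemma 1 on each client and use $\|X-X^\circ\|^2\le\frac2\mu(f(X)-f(X^\circ))$. This gives (8) again.

*Raising the penalty.* Let $S_j=2^jS_0$, and let $d_j$ be the mean squared distance to $X^*$ at the start of the stage of length $S_j$. We have
$$d_{j+1}\le d_j/16+\nu(S_j),\qquad \nu(S_j)\le4\nu(S_{j+1}).$$
Taking $C\ge6$ in (8), induction gives $d_j\le b+C\nu(S_j)$ for all $j$.

The last stage has length greater than $R'/4$, so its penalty satisfies $p\gtrsim\mu R^2$. By Lemma 2, its output obeys

$$\mathbb E\mathcal B(X)\lesssim\mu D_c^2,\qquad\mathbb E\|PX\|^2\lesssim D_c^2/R^2 .$$

Every random variable $r\ge0$ satisfies $\mathbb E\psi(r)\le\min\{\beta\mathbb Er^2,\zeta\mathbb Er\}\le\psi(\sqrt{\mathbb Er^2})$. Lemma 3 therefore gives
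$$\mathbb EF(\bar x)-F^*\lesssim\mu D_c^2+\psi(D_c/R).$$
Lemma 4 now yields (7).

*Centralized stage.* Apply Lemma 1 conditionally on $y$, with $v^2=\sigma^2/(NK)$ and $R-3R'\ge5R/8$ queries. It multiplies (7) by at most $2e^{-R/(2\sqrt\kappa)}$ and adds $O(\sigma^2/(\mu NKR))$. ∎

## C Proof of Theorem 2

Set $\gamma=\beta/24$. Split the clients into an *odd group* of size $\lceil N/2\rceil$ and an *even group* of size $\lfloor N/2\rfloor$. To *assign* a function to a group means to add it to each member's loss, multiplied by $N$ divided by the group's size. This multiplier is at most 3, and the function enters $F$ with coefficient 1.

Draw all seeds in advance, one for each client, round and step. A *run* is any choice of queries and output that obeys the zero-respecting rule for these seeds.

**Definition.** An instance *hides* $h$ if both of the following hold.

1. Its losses are $(\mu+\beta/4)$-smooth, its initial gap is at most $\Delta/2$, and the supremum in (1) is at most $(\zeta_*/2)^2$.
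2. There is a unit vector $u$ with $\langle u,x^*\rangle=h$ such that, with probability at least $1-1/(4R)$ over the seeds, all queries and the output of every run are orthogonal to $u$.

### C.1 A gated chain

Fix an amplitude $\rho>0$, a decay rate $\theta\in[7/\sqrt\kappa,5]$, a depth $k$ and a width $d$. Put $L=k+\lceil1/\theta\rceil$ and

$$a_j=\rho\sqrt\theta\,e^{-\theta(j-1)},\qquad t_j=\mu\sum_{l=j}^La_l\qquad(1\le j\le L).$$

Using $1-e^{-\theta}\ge\theta/6$, we get

$$t_1\le\frac{6\mu\rho}{\sqrt\theta},\qquad\Big(\sum_jt_j^2\Big)^{1/2}\le\frac{15\mu\rho}\theta,\qquad\Big(\sum_{j>k}a_j^2\Big)^{1/2}\ge\rho e^{-\theta k-1}. \tag{9}$$

The variable $x$ consists of *levels* $x_1,\dots,x_L\in\mathbb R^d$. Let $\mathbf e=(1,\dots,1)/\sqrt d$, and write $x_j=\alpha_j\mathbf e+x_j^\perp$ with $x_j^\perp\perp\mathbf e$. Define the *links* $\ell_1(x)=-t_1\alpha_1$ and, for $j\ge2$,

$$\ell_j(x)=\max_{(\pi,y)\in Q_j}\Big\{\pi\Big(\alpha_{j-1}-\alpha_j-\frac{t_j}\gamma\Big)+\langle y,x_{j-1}^\perp\rangle-\frac{\pi^2+\|y\|^2}{2\gamma}\Big\},$$

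where $Q_j=\{(\pi,y):\pi\ge0,\ y\perp\mathbf e,\ \pi+\|y\|\le t_j\}$. Let $\Gamma(x)=\frac\mu2\|x\|^2+\sum_j\ell_j(x)$.

**Lemma 5.**

1. *Each $\ell_j$ is convex and $2\gamma$-smooth. It depends only on levels $j-1$ and $j$, and its gradient on either level has norm at most $t_j$.*
2. *For $j\ge2$, if $x_{j-1}=x_j=0$, then $\nabla\ell_j(x)=0$.*
3. *For $j\ge2$, if $x_j=0$ and $x_{j-1}$ has at most $d/2$ nonzero entries, then $\nabla\ell_j(x)$ vanishes on level $j$.*
4. *The minimizer of $\Gamma$ is $(a_j\mathbf e)_j$, and $\Gamma(0)-\min\Gamma\le6\mu\rho^2$.*

*Proof.* For $j\ge2$, the maximizer $(\pi,y)$ is the projection onto $Q_j$ of
$$(\pi_0,y_0)=\big(\gamma(\alpha_{j-1}-\alpha_j)-t_j,\ \gamma x_{j-1}^\perp\big).$$
The gradient is $\pi\mathbf e+y$ on level $j-1$ and $-\pi\mathbf e$ on level $j$. Projections are nonexpansive, and the map $x\mapsto(\alpha_{j-1}-\alpha_j,x_{j-1}^\perp)$ has squared norm at most 2. This proves item 1, which is immediate for $\ell_1$. The point $(-t_j,0)$ projects to the origin, which proves item 2.

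In item 3, Cauchy–Schwarz gives $\alpha_{j-1}^2\le\|x_{j-1}\|^2/2$. Hence $\alpha_{j-1}\le\|x_{j-1}^\perp\|$, and so $\pi_0\le\|y_0\|-t_j$. The projection satisfies $\pi=(\pi_0-\lambda)_+$ and $\|y\|=(\|y_0\|-\lambda)_+$ for a multiplier $\lambda\ge0$. If $\pi>0$, then $\|y\|\ge\pi+t_j$, which is infeasible. Thus $\pi=0$.

For item 4, note that $\gamma(e^\theta-1)(1-e^{-\theta})\ge\gamma\theta^2\ge2\mu$. Therefore
$$\gamma(a_{j-1}-a_j)\ge\frac{2\mu a_j}{1-e^{-\theta}}\ge2t_j.$$
At the proposed point, link $j\ge2$ thus has $(\pi,y)=(t_j,0)$. With $t_{L+1}=0$, the gradient of $\Gamma$ on level $j$ is $(\mu a_j-t_j+t_{j+1})\mathbf e=0$. Finally, $\Gamma(0)=0$ and $\ell_j\ge0$ for $j\ge2$, so the gap is at most $t_1a_1\le6\mu\rho^2$. ∎

### C.2 Hiding the minimizer

**Lemma 6.** *Some instance hides a value $h\gtrsim e^{-7R/\sqrt\kappa}\min\{\sqrt{\Delta/\mu},D_7\}$.*

*Proof.* We give three instances with $F=\Gamma$ and $\rho\le\rho_0:=\sqrt{\Delta/(12\mu)}$. Their initial gaps are at most $\Delta/2$. Links of equal parity act on disjoint levels, so each loss below is $(\mu+6\gamma)$-smooth, as required.

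In each case we show that no level beyond $k$ is seen. Taking $u$ along the part of $x^*$ beyond level $k$ then gives $h\ge\rho e^{-\theta k-1}$, by (9).

*(a) Limited local steps.* Give every client $\Gamma$ with exact gradients. Take $d=1$, $k=KR$, $\theta=7/\sqrt\kappa$ and $\rho=\rho_0$. By Lemma 5(2), each query extends the range of seen levels by at most one. Hence
$$h\gtrsim\sqrt{\Delta/\mu}\,e^{-7KR/\sqrt\kappa}.$$

In the other two cases, take $k=R$ and $\theta=\max\{1/R,7/\sqrt\kappa\}$. Then $1/\theta\le R$, and we will obtain $h\gtrsim\rho e^{-7R/\sqrt\kappa}$. A case is omitted if its $\rho$ is zero.

*(b) Heterogeneity.* Take $d=1$, exact gradients, and $\rho=\min\{\rho_0,\zeta_*/(128\mu R)\}$. Give every client $\frac\mu2\|x\|^2$, and assign each link to the group of its parity. The link part of any client's gradient has norm at most
$$3\sqrt2\Big(\sum_jt_j^2\Big)^{1/2}\le64\mu\rho R\le\zeta_*/2.$$
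This bounds the heterogeneity at every point.

Suppose that only levels below $r$ have been seen before round $r$. Consider a client holding link $j\ge r+1$. It has seen neither level $j-1$ nor level $j$, and none of its other links touches them. By Lemma 5(2), it sees neither during the round. So no level beyond $r$ is seen in round $r$.

*(c) Noise.* Give every client $\Gamma$. Take $d=\lceil8\log(4NR^2)\rceil$ and $\rho=\min\{\rho_0,\sigma/(34\mu\sqrt{KR})\}$.

A seed is a vector $\xi\in\{0,4K\}^d$ with independent entries of mean 1. Let $j(x)$ be the highest nonzero level of $x$, with $j(0)=0$. The oracle computes $\sum_j\nabla\ell_j(x)$, multiplies its levels $j(x)$ and $j(x)+1$ entrywise by $\xi$ where these levels exist, and adds $\mu x$. It is unbiased. The link gradient has norm at most $2t_1$ on each level, so the variance is at most
$$4K\cdot2(2t_1)^2\le1152\,KR\mu^2\rho^2\le\sigma^2 .$$

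For a given client and round, let $U\subseteq\{1,\dots,d\}$ be the union of the supports of its $K$ seeds. Each index lies in $U$ independently, with probability at most $1/4$. By Hoeffding's inequality, $\Pr(|U|>d/2)\le e^{-d/8}$. So with probability at least $1-1/(4R)$, we have $|U|\le d/2$ for all clients and rounds.

On this event, suppose that only levels below $r$ have been seen before round $r$. We show by induction on its steps that a client sees nothing beyond level $r$, and sees only indices in $U$ on level $r$. Let $x$ be a query with such support.

- If $j(x)\le r-2$, the answer vanishes on all levels $\ge r$, by Lemma 5(2).
- If $j(x)\in\{r-1,r\}$, level $r$ is masked, so the answer on that level is supported in $U$. The answer vanishes beyond level $r$, by Lemma 5(2) and 5(3).

Hence no level beyond $R$ is ever seen.

The three cases give the three terms of $D_7$, each capped at order $\sqrt{\Delta/\mu}$. The instance with the largest $h$ proves the lemma. ∎

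### C.3 Turning distance into function error

**Lemma 7.** *If some instance hides $h>0$, then there is an instance on which every distributed zero-respecting algorithm has expected error $\gtrsim\min\{\Delta,\psi(h/R)\}$.*

*Proof.* We may assume $\zeta>0$. Choose $s\in(0,1]$ with $\psi(sh/R)=\min\{\Delta,\psi(h/R)\}$, and put

$$s_m=\frac{s\min\{m/R,1\}}{\sqrt{2R}}\qquad(0\le m\le2R).$$

*Construction.* Take the direct sum of $2R$ copies of the hiding instance, with independent seeds. In copy $m\ge1$, replace $F_i(x)$ by $s_m^2F_i(x/s_m)$ and rescale the oracle accordingly. This preserves strong convexity, smoothness and supports. It multiplies the gap, the variance and the squared heterogeneity by $s_m^2$. Since $\sum_ms_m^2\le1$, the sum has variance at most $\sigma^2$ and still satisfies item 1 of the definition.

Let $z_m$ be the inner product of $u$ with the variable of copy $m$, and let $z_0=0$. Define the *residuals*

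$$w_m=(s_m-s_{m-1})h+z_{m-1}-z_m\qquad(1\le m\le2R).$$

They all vanish at the minimizer of the sum, where $z_m=s_mh$.

Let $\chi$ be the Huber function with threshold $\tau=\zeta/\beta$. That is, $\chi(t)=t^2/2$ for $t\le\tau$, and $\chi(t)=\tau t-\tau^2/2$ otherwise. It satisfies $\psi/2\le\beta\chi\le\psi$. Assign $\gamma\chi(\|w_{\rm odd}\|)$ to the odd group and $\gamma\chi(\|w_{\rm even}\|)$ to the even group. Their gradients are added to the oracles exactly.

*The result is an instance.* The term added to a client is convex and $\beta/4$-smooth. Its gradient has norm at most $3\sqrt2\gamma\tau\le\zeta/2$. So the smoothness is at most $\mu+\beta/2\le\beta$, and the uniform heterogeneity is at most $\zeta_*/2+\zeta/2\le\zeta$.

The added terms and their gradients vanish at the old minimizer. Hence the minimizer, the minimum value and the heterogeneity there are unchanged. At the origin $\|w\|\le sh/R$, so the initial gap grows by at most $\psi(sh/R)/12\le\Delta/2$.

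*The last copy stays hidden.* With probability at least $1/2$, the hiding events of all copies hold. On this event we claim the following: in round $r$, for every $m\ge R+r$, we have $w_m=0$ at every query of a client holding $w_m$. Note that a zero residual contributes nothing to that client's gradient.

We use induction on rounds and, within a round, on the client's steps. Copies $m-1$ and $m$ enter only the residuals $w_{m-1},w_m,w_{m+1}$. By induction, these contributed nothing in earlier rounds. Of the three, the present client holds only $w_m$, which has contributed nothing so far in this round.

Consider all queries from earlier rounds, together with this client's queries up to the present one. Restricted to copy $m-1$ or to copy $m$, they form part of a run of the uncoupled copy, which can be completed with zero queries. Hence $z_{m-1}=z_m=0$ at the present query. Since $m>R$, we also have $s_m=s_{m-1}$, so $w_m=0$. This proves the claim.

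In particular, $w_{2R}$ never contributes to a gradient, so the output has $z_{2R}=0$. At the output, therefore,
$$\sum_mw_m=s_{2R}h=\frac{sh}{\sqrt{2R}}.$$
By Cauchy–Schwarz, $\|w\|\ge sh/(2R)$. One of $w_{\rm odd},w_{\rm even}$ then has norm at least $sh/(2\sqrt2R)$. The uncoupled sum is at least its minimum, so the error is at least

$$\frac1{48}\,\psi\Big(\frac{sh}{2\sqrt2R}\Big)\ge\frac1{384}\,\psi(sh/R).\qquad∎$$

### C.4 Completing the proof

Take $h$ from Lemma 6. On the hiding instance itself, strong convexity gives expected error $\gtrsim\mu h^2$.

If $D_7\ge\sqrt{\Delta/\mu}$, this is $\gtrsim\Delta e^{-14R/\sqrt\kappa}$. Otherwise it is $\gtrsim\mu D_7^2e^{-14R/\sqrt\kappa}$, and Lemma 7 gives a second instance with error
$$\gtrsim e^{-14R/\sqrt\kappa}\min\{\Delta,\psi(D_7/R)\}.$$
In either case, some instance has error $\gtrsim M_7e^{-14R/\sqrt\kappa}\ge M_{14}e^{-14R/\sqrt\kappa}$.

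For $\sigma>0$, the statistical term follows from the usual two-point argument. Give all clients the scalar loss $\frac\mu2(x-a)^2$, or give all of them $\frac\mu2(x+a)^2$. Add Gaussian noise of variance $\sigma^2$ to the gradients, and take
$$a^2=\min\Big\{\frac\Delta\mu,\frac{\sigma^2}{4\mu^2NKR}\Big\}.$$
The KL divergence between the two transcripts is at most $NKR(2\mu a)^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So on one of the two instances, the output is at distance at least $|a|$ from $x^*$ with probability at least $1/4$. The expected error there is at least $\mu a^2/8$.

The larger of the two lower bounds proves the theorem. ∎

## D Proof of Corollary 3

Take the constant in $\epsilon\le c\Delta$ small enough. Theorem 2 then gives

$$M_{14}e^{-14R/\sqrt\kappa}+\frac{\sigma^2}{\mu NKR}\lesssim\epsilon .$$

This forces $KR\ge\sqrt\kappa$, since otherwise the first term is at least $e^{-42}\Delta$.

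Fix $\delta\in(0,1)$ and run Algorithm 1 for $\lambda R$ rounds, where the integer $\lambda\ge28$ is large and depends only on $\delta$. The statistical term shrinks by a factor $\lambda$. Because $KR\ge\sqrt\kappa$, the value of $D_c$ at $\lambda R$ rounds is at most $\delta$ times the value of $D_{14}$ at $R$ rounds. There are two cases.

- If $M_{14}<\Delta$, the new value of $M_c$ is at most $\delta M_{14}$, and $e^{-\lambda R/(2\sqrt\kappa)}\le e^{-14R/\sqrt\kappa}$.
- If $M_{14}=\Delta$, the display forces $R\ge\sqrt\kappa$. Then $e^{-\lambda R/(2\sqrt\kappa)}\le\delta e^{-14R/\sqrt\kappa}$, while $M_c\le\Delta$.

In both cases Theorem 1 bounds the error by $C\delta\epsilon$. Choosing $\delta=1/(C+1)$ completes the proof. ∎
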